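# Dimensionality Reduction with Near-Optimal Stress

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based dimensionality reduction minimizes stress, the squared error between embedded and target distances. The targets may join points to distributions, as in the recent method Ψ-DR, or points to points, as in multidimensional scaling (MDS). In two or more dimensions, the best known guarantee has an additive error proportional to the size of the data, which says little when the data fit well. This paper gives a relative-error approximation scheme in every fixed dimension. For $N$ items with targets in $[0,1]$, it finds an embedding of stress at most $(1+\varepsilon)\mathrm{OPT}+\eta$ in time $\exp((\varepsilon^{-1}\log(N/\eta))^{O(1)})$. For MDS with polynomially bounded integer distances, this is a $(1+\varepsilon)$-approximation in quasi-polynomial time. For point-distribution embedding, the time can be made linear in the number of points. We also show that the result lies at a threshold. Under the Unique Games Conjecture, weighting the errors by any negative power of the target rules out every constant-factor approximation in dimension four and above.

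## 1. Introduction

A dimensionality reduction method chooses an invariant and then seeks the embedding that preserves it best. Zhang & Ting (2026) choose the similarity between each of $n$ points and each of $k$ distributions. Their joint objective is non-convex, so their algorithm Ψ-DR first embeds the distributions and then locates each point by multilateration. Their consistency theorem assumes that all target distances can be realized exactly in $\mathbb R^p$. Without this assumption, the output is not known to be close to optimal.

The same difficulty arises in MDS, whose standard loss is stress (Kruskal, 1964). Minimizing stress is NP-hard even on the line (Cayton & Dasgupta, 2006). For a target matrix $D$, Anderson et al. (2025) achieve $\mathrm{OPT}+\varepsilon\|D\|^2$ in polynomial time. An embedding is most useful, however, when $\mathrm{OPT}\ll\|D\|^2$, and there the additive term dominates. We therefore ask: *can an efficient algorithm preserve the invariant almost as well as the best embedding, even when the best embedding has very small error?*

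The main obstacle is that stress can be local. If the items lie near a hyperplane, their heights above it may matter only to their close neighbors. A small set of global anchors then does not suffice.

This paper makes four contributions:

1. A quasi-polynomial relative-error scheme for stress in every fixed dimension. It covers point-distribution embedding, unfolding and MDS. For $p\ge2$ we know of no earlier multiplicative guarantee.
2. A version for point-distribution embedding whose running time is linear in $n$.
3. A polynomial-time scheme for the exact objective written by Zhang & Ting, and for MDS with squared distances.
4. A hardness theorem showing that the first result does not extend to distance-weighted stress, including the Sammon and Kamada–Kawai losses.

The main scheme is not polynomial-time, and we leave that question open (Appendix J).

## 2. Related Work

Earlier work falls into three streams according to its guarantee: local, additive or multiplicative.

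Most practical methods are local. Majorization (de Leeuw, 1977) finds stationary points of stress, and ALSCAL (Takane et al., 1977) treats the squared-distance loss, called s-stress. Landmark MDS (de Silva & Tenenbaum, 2004) and Ψ-DR embed anchors by classical scaling, which optimizes a different loss, and then place the remaining points.

The second stream gives additive guarantees. For the Kamada–Kawai loss, Demaine et al. (2021) give an additive scheme for inputs of small aspect ratio. Bakshi et al. (2025) improve the dependence on the aspect ratio, with a cost bounded through a fractional power of the normalized optimum. The closest work to ours is the additive scheme for stress of Anderson et al. (2025). Our scheme is slower, but it replaces their error $\varepsilon\|D\|^2$ by $\varepsilon\,\mathrm{OPT}$ plus a negligible term.

The only multiplicative guarantee for stress that we know is the $O(\log N)$-approximation on the line by Dhamdhere (2004). Relative-error schemes do exist for certain dense constraint problems (Karpinski & Schudy, 2009) and for low-rank approximation (Ban et al., 2019).

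Our proof uses several known ideas: random geometric cuts with dynamic programming (Arora, 1998), well-separated pairs (Callahan & Kosaraju, 1995), leverage scores (Drineas et al., 2008), and the compression of a dense objective to a few linear statistics (Frieze & Kannan, 1999). Reflections as a source of hardness go back to Saxe (1979). The main new ingredient is Lemma 5.2.

## 3. Problem Formulation

Let $\phi$ be the feature map of a normalized kernel, and let $\hat\mu_1,\dots,\hat\mu_k$ be kernel mean embeddings. Let $d_{ic}$ be the target distance from point $x_i$ to distribution $c$, such as $\|\phi(x_i)-\hat\mu_c\|$. Let $\bar d_{cc'}$ be the target distance between two distributions. We scale all targets into $[0,1]$ and assume nothing else about them.

*Problem* 3.1 (Point-distribution stress). Given $\lambda\in[0,1]$, find $z_i,\bar z_c\in\mathbb R^p$ minimizing
$$
\frac{1-\lambda}{nk}\sum_{i,c}\big(\|z_i-\bar z_c\|-d_{ic}\big)^2+\frac{\lambda}{k^2}\sum_{c,c'}\big(\|\bar z_c-\bar z_{c'}\|-\bar d_{cc'}\big)^2 .
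$$

The first term is the multilateration loss of Ψ-DR with the centers left free. The case $\lambda=0$ is multidimensional unfolding. We solve a more general problem.

*Problem* 3.2 (Block stress). There are $N\ge2$ items and $B$ blocks. Block $b$ consists of sets $I_b,J_b\subseteq[N]$, a weight $\lambda_b\in[0,1]$, and targets $D^b_{ij}\in[0,1]$. Find $z_1,\dots,z_N\in\mathbb R^p$ minimizing
$$
S(z)=\sum_{b=1}^B\lambda_b\sum_{i\in I_b,\ j\in J_b}\big(\|z_i-z_j\|-D^b_{ij}\big)^2 .
$$

Problem 3.1 has two blocks. MDS has one, with $I_1=J_1=[N]$.

We also treat the objective stated by Zhang & Ting. With $\sigma_{ic}=\langle\phi(x_i),\hat\mu_c\rangle$ and $\lambda>0$, it is
$$
\mathcal L_{\rm KME}=\sum_{i,c}\big(\langle z_i,\bar z_c\rangle-\sigma_{ic}\big)^2+\lambda\sum_{c,c'}\big(\|\bar z_c-\bar z_{c'}\|^2-\|\hat\mu_c-\hat\mu_{c'}\|^2\big)^2 .
$$

Throughout, $p$ and $B$ are fixed. The constant $C$, which may change between occurrences, and the constants in $O(\cdot)$ depend only on them. Matrix norms are Frobenius norms unless marked otherwise. We take $\varepsilon,\eta\in(0,1/2]$ and write
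$$
T=\varepsilon^{-1}\log(N/\eta).
$$
Running times count real arithmetic operations. Square roots, rounding and singular value decomposition are treated as polynomial-time primitives.

## 4. Optimization Problem Decomposition and Solution Strategy

The algorithm repeatedly improves a *reference* embedding $z^0$. It splits the items according to their reference positions, and the two parts interact only through a few sums.

**Discretizing the Positions**

Put $\gamma=\eta/(CN^3)$ and restrict item $i$ to the grid
$$
\Gamma_i=\big(\gamma\mathbb Z^p\cap[0,2N]^p\big)+(i\gamma/N)e_1 .
$$
By Lemma 5.1, some optimum lies in $[0,2N]^p$. Moving it to the grids changes each of the $O(N^2)$ terms by $O(N\gamma)$, so the optimum rises by at most $\eta$. The shifts keep distinct items at least $\gamma/N$ apart.

A *placement* is a pair $(i,y)$ with $y\in\Gamma_i$. A *configuration* of $Q\subseteq[N]$ chooses one placement for each item of $Q$. The reference $z^0$ is a configuration of $[N]$. We write $S_Q$ for the stress of the pairs inside $Q$.

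**Cutting the Items**

For $|Q|\ge2$, take a longest side of the bounding box of $\{z^0_i:i\in Q\}$. A *cut* splits $Q$ into $Q_1,Q_2$ at a threshold in the middle third of that side. Then
$$
S_Q=S_{Q_1}+S_{Q_2}+S_\times ,
$$
where $S_\times$ is the stress of the crossing pairs. Any $p$ successive cuts reduce the longest side to at most $2/3$ of its length. Every chain of cuts therefore has length at most $h=O(\log(N/\eta))$. We set $\delta=\varepsilon/(Ch)$ with $C$ large.

**Summarizing the Crossing Pairs**

A *statistic* is a function of the form $\sum_{i\in Q}u(i,y_i)$. It restricts to a subset of $Q$ by summing over that subset. An *$R$-term surrogate* is a function
$$
M(y)=\sum_{l=1}^R U_l(y)V_l(y)
$$
in which all $U_l,V_l$ are statistics. Its *signature* is the vector of these $2R$ statistics after each summand is rounded down to a multiple of $\zeta$.

Our surrogates have $T^{O(1)}$ terms, and their summands have magnitude at most $\exp(T^{O(1)})$. Hence some $\zeta=\exp(-T^{O(1)})$ ensures that
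$$
|M(y)-M(y')|\le\eta/N\quad\text{whenever $y$ and $y'$ have the same signature.}\tag{1}
$$
Lemma 5.4 supplies a list of cuts, each with a surrogate that bounds $S_\times$ from above.

---

**Algorithm 1** Relative-error stress minimization

1. Let $z^0$ be any configuration.
2. Repeat $O(\log(N/\eta))$ times: replace $z^0$ by the single output of Solve$([N],\emptyset)$.
3. Return $z^0$.

**Solve**$(Q,g)$, where $g$ is a vector of rounded statistics:

4. If $|Q|=1$, the candidates are all configurations of $Q$.
5. Otherwise, for each $(Q_1,Q_2,M)$ in the list of Lemma 5.4:
   - let $g'$ be $g$ followed by the signature of $M$;
   - add as candidates all unions of an output of Solve$(Q_1,g')$ with an output of Solve$(Q_2,g')$.
6. For each value of $g$ attained by a candidate, output one such candidate of least $S_Q$.

---

**Time Complexity Analysis:** Each level adds $T^{O(1)}$ coordinates to $g$, and each coordinate takes $\exp(T^{O(1)})$ values. Since the depth is $O(T)$, each call has $\exp(T^{O(1)})$ outputs. It also makes $\exp(T^{O(1)})$ recursive calls. The total time is therefore $\exp(T^{O(1)})$.

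## 5. Theoretical Analysis

The main result is Theorem 5.5, which follows from four lemmas. Table 1 lists the results, and the appendices contain all proofs.

*Table 1.* Guarantees for fixed $p$.

| Objective | Guarantee | Time | Reference |
|---|---|---|---|
| Block stress | $(1+\varepsilon)\mathrm{OPT}+\eta$ | quasi-polynomial in $N/\eta$ | Thm. 5.5 |
| MDS, integer targets at most $K$ | $(1+\varepsilon)\mathrm{OPT}$ | quasi-polynomial in $NK$ | Cor. 5.6 |
| Point-distribution stress | $(1+\varepsilon)\mathrm{OPT}+\eta$ | linear in $n$ | Thm. 5.7 |
| $\mathcal L_{\rm KME}$ and s-stress | $(1+\varepsilon)\mathrm{OPT}+\eta$ | polynomial | Thm. 5.8 |
| Distance-weighted stress, $p\ge4$ | as hard as Min-UnCut | | Thm. 5.9 |

A *pair function* is a real function of two placements. It has *rank* at most $R$ if it is a sum of $R$ products $u(i,y)v(j,y')$. Rank bounds add under sums and multiply under products.

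For a block and a set $Q$, write $I=I_b\cap Q$ and $J=J_b\cap Q$. Let $F[y]$ be the $I\times J$ matrix of values of a pair function $F$ at a configuration $y$. If $F$ has rank at most $R$, so does $F[y]$, and the sum of its entries, written $\sum F[y]$, is an $R$-term surrogate.

The change in distance relative to the reference is the pair function
$$
\Delta(i,y;j,y')=\|y-y'\|-\|z^0_i-z^0_j\| .
$$
Given a cut, $\chi$ denotes the indicator that $i$ and $j$ lie on opposite sides. It has rank at most two.

**Lemma 5.1** (Bounded Domain). *Suppose every pair counted by $S$ contains one of $k$ designated items. Then any embedding can be moved into $[0,2k]^p$, in polynomial time, without increasing $S$.*

Designating all items gives the box used in Section 4.

**Lemma 5.2** (Low Rank Across a Cut). *Given $z^0$ and $Q$ with $|Q|\ge2$, one can compute a list of models in time $\exp(T^{O(1)})$. A model consists of a cut of $Q$ and, for each block, pair functions $F,G$ of rank $T^{O(1)}$. The list has two properties.*

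*(a) Every model satisfies $(\chi\Delta-F)^2\le G$ at all pairs of placements.*

*(b) For every configuration $z$ of $Q$, some model satisfies $\sum G[z]\le C\delta^2\|\Delta[z]\|^2$ in every block.*

The error in (b) is relative to the change in distances, which may be far smaller than the distances themselves. The lemma rests on an exact balance. Changes in *squared* distance have constant rank. In a region of size $L$, converting them to changes in distance magnifies the squared error of a pair at distance $t$ by $(L/t)^2$. One factor $L/t$ is recovered because the pair is rarely cut. The other is recovered because the items near the cut have little total leverage.

**Lemma 5.3** (Spectral Compression). *Let $F$ have rank at most $R$, let $r$ be a fixed $I\times J$ matrix, and let $\delta\in(0,1]$. One can compute a surrogate $P$ with $O(R^2/\delta^2)$ terms such that, for all $y$,*
$$
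0\le P(y)-\|F[y]-r\|^2\le2\delta\big(\|F[y]\|^2+\|r\|^2\big).
$$

This handles the arbitrary target matrix. Together, Lemmas 5.2 and 5.3 give the list used by the algorithm.

**Lemma 5.4** (Tight Upper Surrogates). *Given $z^0$ and $Q$ with $|Q|\ge2$, one can compute in time $\exp(T^{O(1)})$ a list of cuts, each with a $T^{O(1)}$-term surrogate $M$, with two properties.*

*(a) Every entry satisfies $S_\times(y)\le M(y)$ for all $y$.*

*(b) For every $z$, some entry satisfies $M(z)\le S_\times(z)+C\delta\big(S_Q(z)+S_Q(z^0)\big)$.*

Because (a) holds for all configurations, the two sides can be optimized separately once their signatures are fixed.

**Theorem 5.5** (Relative-Error Approximation Scheme). *For fixed $p$ and $B$, a deterministic algorithm finds a solution of Problem 3.2 with*
$$
S\le(1+\varepsilon)\mathrm{OPT}+\eta
$$
*in time $\exp\big((\varepsilon^{-1}\log(N/\eta))^{O(1)}\big)$.*

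The time remains quasi-polynomial when $\eta$ is smaller than every inverse polynomial, for example $\eta=N^{-\log N}$. For MDS on integer data, the additive term can be removed.

**Corollary 5.6** (Multiplicative Guarantee for MDS). *Let $D$ be symmetric with zero diagonal and entries in $\{0,\dots,K\}$. An embedding in $\mathbb R^p$ of stress at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $\exp\big((\varepsilon^{-1}\log(2NK))^{O(1)}\big)$.*

The next theorem keeps the two-stage structure of Ψ-DR and changes how the centers are chosen.

**Theorem 5.7** (Linear Time in the Number of Points). *With probability at least $0.99$, a randomized algorithm finds a solution of Problem 3.1 of value at most $(1+\varepsilon)\mathrm{OPT}+\eta$ in time*
$$
n\,(k/\eta)^{O(1)}+\exp\big((\varepsilon^{-1}\log(k/\eta))^{O(1)}\big).
$$

Inner products and squared distances already have constant rank. For these, no cuts are needed.

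**Theorem 5.8** (Polynomial Time for $\mathcal L_{\rm KME}$). *Let $K=(n+k)(\lambda+1/\lambda)/\eta$. A solution with $\mathcal L_{\rm KME}\le(1+\varepsilon)\inf\mathcal L_{\rm KME}+\eta$ can be found in time $(K/\varepsilon)^{O(1/\varepsilon^2)}$. The same holds for arbitrary targets in $[-4,4]$.*

The case $n=0$ is s-stress minimization.

Finally, consider the weighted loss
$$
S_\alpha(z)=\sum_{i\ne j}D_{ij}^{-\alpha}\big(\|z_i-z_j\|-D_{ij}\big)^2 .
$$
The Sammon loss has $\alpha=1$, and the Kamada–Kawai loss has $\alpha=2$. For a graph, let $u$ be the least number of edges left uncut by a bipartition of its vertices. Computing $u$ is the Min-UnCut problem.

**Theorem 5.9** (Threshold at Uniform Weights). *Fix $p\ge4$ and $\alpha>0$. From a non-bipartite graph one can construct, in polynomial time, a target matrix of polynomial aspect ratio and a number $t>0$ such that*
$$
\min_z S_\alpha(z)=\Theta_{p,\alpha}\big(t^{2-\alpha}u\big).
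$$

Under the Unique Games Conjecture, approximating $u$ within any constant is NP-hard (Khot, 2002; Khot et al., 2007). The same then holds for $S_\alpha$, however small $\alpha>0$ is.

## 6. Conclusion

In every fixed dimension, stress admits a relative-error approximation scheme in quasi-polynomial time. For point-distribution invariants, this removes the need to assume that the data fit exactly, and the cost per point does not grow with $n$. The proof depends on a balance between the influence of close pairs and the chance that a cut separates them. Theorem 5.9 shows that giving close pairs any polynomially larger weight makes the problem as hard as Min-UnCut.

## A. Proof of Lemma 5.1

Treat one coordinate at a time. Let $\mathcal O$ be the set of reals within distance 1 of the coordinate of some designated item. Replace each value $a$ by the length of $\mathcal O\cap(-\infty,a]$, which lies in $[0,2k]$.

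No coordinate difference increases. A difference involving a designated item either stays unchanged or remains at least 1. So any counted distance that changes becomes smaller but remains at least 1. All targets are at most 1, so its error does not increase. $\square$

## B. Proof of Lemma 5.2

Let $L$ be $\sqrt p$ times the longest side of the reference bounding box of $Q$. All reference distances in $Q$ are at most $L$.

Identify a placement $(i,y)$ with $w=(y,z_i^0)\in\mathbb R^{2p}$, and use the norm $|(a,a')|=\|a\|+\|a'\|$ on $\mathbb R^{2p}$. Since $z^0$ is injective, $w$ determines $i$. The placements of $Q$ form a set $\Omega$ of size $(N/\eta)^{O(1)}$. The formula for $\Delta$ extends to $\mathbb R^{2p}\times\mathbb R^{2p}$ and is 1-Lipschitz in each argument. Define
$$
E(w,w')=\|y-y'\|^2-\|z_i^0-z_j^0\|^2=|w-w'|\,\Delta(w,w').\tag{2}
$$
Expanding the squares shows that $E$ has rank at most $2p+2$.

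**Step 1: Scales.** The *scale* of a pair $w\ne w'$ is the largest $t\in2^{\mathbb Z}$ such that the half-open dyadic cubes $A\ni w$ and $A'\ni w'$ of side $t$ satisfy $\operatorname{dist}(A,A')\ge t/\delta$. We then call $A$ and $A'$ *linked*.

The separation condition passes to subcubes, so every pair in $A\times A'$ has the same scale. The products of linked cubes therefore partition the pairs of distinct points. A cube of side $t$ has diameter $2\sqrt p\,t$, and the parents of linked cubes fail the condition. Thus, on $A\times A'$,
$$
\frac t\delta\le\operatorname{dist}(A,A')\le|w-w'|\le\frac{10\sqrt p\,t}{\delta},
\qquad
|w-w'|\le(1+4\sqrt p\,\delta)\operatorname{dist}(A,A').\tag{3}
$$
Each cube is linked to at most $K_0=O(\delta^{-2p})$ others. Placements of distinct items are between $\gamma/N$ and $O(N)$ apart. Their scales therefore lie in a known set of $m=O(\log(N/\eta))$ values, and we use only these.

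The candidate cut thresholds are equally spaced points of the middle third, with spacing at most the smallest scale. There are $\exp(O(T))$ of them. For a threshold $\xi$, call a cube of side $t$ *exposed* if it contains a placement whose reference coordinate along the cut axis is within $10\sqrt p\,t/\delta$ of $\xi$.

By (3), both linked cubes of a crossing pair are exposed. For a uniformly random candidate threshold and a fixed cube $A$ of side $t$,
$$
\Pr[A\text{ is exposed}]\le\frac{Ct}{\delta L}.\tag{4}
$$

**Step 2: The list of models.** Put $\Lambda=Cm/\delta$ with $C$ large, and $\theta=\delta^2/(mK_0\Lambda)$. A model is specified by a candidate threshold and, for each block, the following data:

- a center $c\in\bigcup_i\Gamma_i$;
- for each scale, a division of the lexicographically ordered exposed cubes into at most $2\Lambda/\theta+1$ intervals, called *runs*.

There are $\exp(T^{O(1)})$ such specifications.

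Write $\rho(w)=\|y-c\|$. Call $w$ *far* if $\rho(w)>4L$, and *near* otherwise. The functions $F$ and $G$ are sums of three kinds of terms.

*(i) Pairs with a far member.* Let $s\in2^{\mathbb Z}$ satisfy $s\le\max(\rho(w),L)<2s$. Round each coordinate of $w$ down to a multiple of $\delta s$ to obtain $\tilde w$. There are $O(\log(N/\eta))$ values of $s$, and $O(\delta^{-2p})$ values of $\tilde w$ for each. On pairs with a far member, set $F=\chi\,\Delta(\tilde w,\tilde w')$. Add to $G$ the term
$$
16p\,\delta^2\big(\rho(w)^2\mathbf 1_{w\text{ far}}+\rho(w')^2\mathbf 1_{w'\text{ far}}\big).
$$

*(ii) Runs consisting of one cube $A$.* For each $A'$ linked to $A$, set $F=\chi E/\operatorname{dist}(A,A')$ on the near–near pairs of $A\times A'$. On the same pairs, add $16p\,\delta^2F^2$ to $G$.

*(iii) Runs of several cubes of side $t$.* Let $U$ be the union of the run. Let $U'$ be the union of the exposed cubes linked to a member of the run. Add nothing to $F$, and add $E^2/t^2$ to $G$ on all near–near pairs of $U\times U'$.

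Each term has rank $T^{O(1)}$, and there are $T^{O(1)}$ terms. All factors have magnitude at most $\exp(T^{O(1)})$.

**Step 3: Property (a).** All terms of $G$ are nonnegative, and $F=0$ on non-crossing pairs. Consider a crossing pair.

If it has a far member, then $\max(\rho(w),\rho(w'),L)$ is attained at a far member. The Lipschitz property gives
$$
|\Delta-F|\le4\sqrt p\,\delta\max(\rho(w),\rho(w')),
$$
so term (i) suffices.

Otherwise, let $A\ni w$ and $A'\ni w'$ be its linked cubes. Both are exposed, so $A$ belongs to a run. If the run is $\{A\}$, then (2) and (3) give
$$
|\Delta-F|\le4\sqrt p\,\delta|\Delta|,\qquad|\Delta|\le|F|\le C|\Delta|,\tag{5}
$$
so term (ii) suffices. If the run is longer, then $F=0$ and $\Delta^2\le E^2/t^2$, so term (iii) suffices.

**Step 4: Choosing the centers.** Fix a configuration $z$ and a block. We may assume that $I$ and $J$ are nonempty. Write $\Delta_{ij}$ for the entries of $\Delta[z]$, and put $W=\|\Delta[z]\|^2$.

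Choose $j_0\in J$ with $\sum_i\Delta_{ij_0}^2\le W/|J|$. Set $c=z_{j_0}$ and $\rho_i=\|z_i-c\|$. A far $i\in I$ satisfies $\rho_i\le L+|\Delta_{ij_0}|$, hence $\rho_i\le2|\Delta_{ij_0}|$. A far $j\in J$ satisfies, for every $i\in I$,
$$
\rho_j\le2L+|\Delta_{ij}|+|\Delta_{ij_0}|,
\quad\text{hence}\quad
\rho_j^2\le8\big(\Delta_{ij}^2+\Delta_{ij_0}^2\big).
$$
Summing gives
$$
|J|\sum_{i\in I\text{ far}}\rho_i^2+|I|\sum_{j\in J\text{ far}}\rho_j^2\le20\,W.\tag{6}
$$

**Step 5: Choosing the cut.** Let $E^*$ be the submatrix of $E[z]$ on the near rows and near columns. Near placements are at most $9L$ apart, so (2) gives $\|E^*\|^2\le81L^2W$.

Let $\Pi$ be the orthogonal projector onto the column space of $E^*$. Put $\tau_i=\Pi_{ii}$ and $\beta_j=\sum_i(E^*_{ij})^2$. Since $E^*_{ij}=\langle\Pi e_i,E^*e_j\rangle$, we have
$$
(E^*_{ij})^2\le\tau_i\beta_j,\qquad\sum_i\tau_i\le2p+2,\qquad\sum_j\beta_j\le81L^2W.\tag{7}
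$$

For $A\subseteq\mathbb R^{2p}$, let $\tau(A)$ and $\beta(A)$ be the sums over the near rows and near columns whose placements in $z$ lie in $A$. These weights do not depend on the cut.

Let $X_t$ be the union of the exposed cubes of side $t$. Apply (4), (7) and Markov's inequality to the $2Bm$ variables $\tau(X_t)$ and $\beta(X_t)$. Some threshold then satisfies, for all blocks and all scales,
$$
\tau(X_t)\le\Lambda\,\frac tL,\qquad\beta(X_t)\le\Lambda\,tL\,W.\tag{8}
$$
Fix such a threshold.

**Step 6: Choosing the runs.** Scan the exposed cubes of side $t$ in order. Start a new run whenever adding the next cube would make the $\tau$-weight of the current run exceed $\theta t/L$.

Every run of several cubes then has weight at most $\theta t/L$. Any two consecutive runs together have weight more than $\theta t/L$. By (8), there are at most $2\Lambda/\theta+1$ runs, so this model is on the list.

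**Step 7: Property (b).** By (6), term (i) contributes at most $C\delta^2W$ to $\sum G[z]$. The terms (ii) have disjoint supports, so by (5) they also contribute at most $C\delta^2W$.

Each exposed cube lies in at most $K_0$ of the sets $U'$ of its scale. By (7) and (8), the terms (iii) of scale $t$ contribute at most
$$
\sum_{\text{longer runs}}\frac{\tau(U)\beta(U')}{t^2}
\le\frac1{t^2}\cdot\frac{\theta t}{L}\cdot K_0\Lambda\,tL\,W
=\frac{\delta^2W}{m}.
$$
Summing over the $m$ scales proves (b). $\square$

## C. Proof of Lemma 5.3

Let $r'$ be the best approximation to $r$ of rank at most $\lceil R/\delta^2\rceil$. Then $\|r-r'\|_{\rm op}\le\delta\|r\|/\sqrt R$. The nuclear norm of $F[y]$ is at most $\sqrt R\,\|F[y]\|$, so
$$
2\,|\langle F[y],r-r'\rangle|\le2\delta\|F[y]\|\,\|r\|\le\delta\big(\|F[y]\|^2+\|r\|^2\big).
$$
Define
$$
P(y)=(1+\delta)\big(\|F[y]\|^2+\|r\|^2\big)-2\langle F[y],r'\rangle .
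$$
Expanding $\|F[y]-r\|^2$ gives both inequalities. The pair functions $F^2$ and $F\cdot r'$ have rank $O(R^2/\delta^2)$, and a constant is a one-term surrogate. So $P$ has the stated form. $\square$

## D. Proof of Lemma 5.4

Take a model from Lemma 5.2 and a block $b$. Put $r_{ij}=D^b_{ij}-\|z_i^0-z_j^0\|$ on $I\times J$. The unweighted crossing stress of this block is $\|\chi\Delta[y]-\chi r\|^2$.

Apply Lemma 5.3 to $F$ and $\chi r$, and set
$$
M_b(y)=(1+\delta)P(y)+\frac2\delta\sum G[y],\qquad M=\sum_b\lambda_bM_b .
$$
We use the inequality
$$
\|a+e\|^2\le(1+\delta)\|a\|^2+\frac2\delta\|e\|^2.\tag{9}
$$
Taking $a=F[y]-\chi r$ and $e=\chi\Delta[y]-F[y]$, and applying Lemma 5.2(a), proves (a).

For (b), take the model that Lemma 5.2(b) provides for $z$. Put $Y=\|\Delta[z]\|^2+\|r\|^2$. Then
$$
\|F[z]-\chi\Delta[z]\|^2\le\sum G[z]\le C\delta^2Y,
$$
and in particular $\|F[z]\|^2\le CY$. By (9),
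$$
\|F[z]-\chi r\|^2\le\|\chi\Delta[z]-\chi r\|^2+C\delta Y .
$$
Lemma 5.3 now gives $M_b(z)\le\|\chi\Delta[z]-\chi r\|^2+C\delta Y$.

Finally, $Y\le2\|\Delta[z]-r\|^2+3\|r\|^2$. These two squared norms are the unweighted stresses of $z$ and $z^0$ on the part of the block inside $Q$. Multiplying by $\lambda_b$ and summing proves (b). $\square$

## E. Proof of Theorem 5.5

Fix $z^0$, and suppose that every chain of cuts starting from $Q$ has length at most $\ell$. We claim that, for every configuration $z$ of $Q$, Solve$(Q,g)$ outputs some $y$ with $g(y)=g(z)$ and
$$
S_Q(y)\le S_Q(z)+C\delta\ell\big(S_Q(z)+S_Q(z^0)\big)+(|Q|-1)\frac\eta N,\tag{10}
$$
where $C$ is the constant of Lemma 5.4.

For $|Q|=1$ this holds because $S_Q$ is constant. Otherwise, take the entry that Lemma 5.4(b) provides for $z$. By induction, the two recursive calls return configurations that agree with $z|_{Q_1}$ and $z|_{Q_2}$ on $g'$ and satisfy (10) with $\ell-1$.

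Statistics are additive, so their union $y'$ agrees with $z$ on $g$ and on the signature of $M$. Lemma 5.4 and (1) give
$$
S_\times(y')\le M(y')\le M(z)+\frac\eta N
\le S_\times(z)+C\delta\big(S_Q(z)+S_Q(z^0)\big)+\frac\eta N .
$$
Adding the three bounds and using $S_{Q_1}+S_{Q_2}\le S_Q$ proves (10) for $y'$. The candidate kept in line 6 is no worse, so the claim follows.

Let $S^*\le\mathrm{OPT}+\eta$ be the optimum over configurations. By (10) and the choice of $\delta$, one round of line 2 yields
$$
S_{\rm new}\le(1+\varepsilon)S^*+\varepsilon S_{\rm old}+\eta .
$$
The initial stress is $N^{O(1)}$, and $\varepsilon\le1/2$. After $O(\log(N/\eta))$ rounds, the stress is at most
$$
\frac{(1+\varepsilon)S^*+\eta}{1-\varepsilon}+\eta\le(1+4\varepsilon)\mathrm{OPT}+6\eta .
$$
Rescaling $\varepsilon$ and $\eta$ gives the guarantee. Section 4 gives the running time. $\square$

## F. Proof of Corollary 5.6

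Consider the integer matrix $H_{ij}=D_{1i}^2+D_{1j}^2-D_{ij}^2$. The targets are realizable in $\mathbb R^p$ exactly when $H$ is positive semidefinite of rank at most $p$. In that case, factoring $H/2$ gives zero stress.

Otherwise, grow a positive definite principal submatrix for as long as possible, stopping at order $p+1$. If that order is reached, we have a positive minor of order $p+1$. If the process stops at order $q\le p$, the Schur complement is nonzero and has a nonpositive diagonal. It then gives a negative principal minor of order $q+1$ or $q+2$.

Compute the same minor from the distances of any embedding in $\mathbb R^p$. It is zero in the first case and nonnegative in the second, so it differs from the integer minor of $H$ by at least 1. The minor is a polynomial of degree $O(p)$ in $O(p^2)$ distances. If the stress is at most 1, these distances are at most $K+1$, so one of them must have error at least $(2K)^{-O(1)}$.

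Hence $\mathrm{OPT}\ge(2K)^{-O(1)}$. Apply Theorem 5.5 to $D/K$ with accuracy $\varepsilon/2$ and $\eta=\varepsilon(2K)^{-C}$. $\square$

## G. Proof of Theorem 5.7

By Lemma 5.1, the centers may be restricted to $[0,2k]^p$. For such centers, let
$$
f_i(\bar z)=\min_z\frac1k\sum_c\big(\|z-\bar z_c\|-d_{ic}\big)^2 .
$$
Clamping $z$ to $[-1,2k+1]^p$ does not increase this loss. So $f_i=O(k^2)$, and $f_i$ is $O(k)$-Lipschitz in the largest displacement of a center.

An $\eta/(Ck)$-net of the possible center positions has $\exp(O(k\log(k/\eta)))$ elements. Draw $(k/\eta)^{O(1)}$ points independently and uniformly. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the sample mean of $f_i(\bar z)$ is within $\eta$ of the full mean for all $\bar z$.

Apply Theorem 5.5 to the sampled instance, and then Lemma 5.1. With the resulting centers and optimally placed points, the full objective is at most
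$$
(1+\varepsilon)(\mathrm{OPT}+\eta)+2\eta .
$$
Place each of the $n$ points by searching a grid of spacing $\eta/(Ck)$ in $[-1,2k+1]^p$. This loses at most another $\eta$ and takes $(k/\eta)^{O(1)}$ time per point. Rescale $\eta$. $\square$

## H. Proof of Theorem 5.8

**Bounding the coordinates.** Take a solution within $\eta$ of the infimum. Let $\bar Z$ be its $k\times p$ matrix of centers, and let $\Sigma=(\sigma_{ic})$. The choice $Z=\Sigma(\bar Z^\dagger)^\top$ is optimal for these centers. It makes the first term $\|\Sigma-\Sigma\Pi\|^2$, where $\Pi$ projects onto the column space of $\bar Z$.

Comparison with the zero solution shows that the centers are within $K^{O(1)}$ of one another. Rotate them so that their mean is $ae_1$ with $a\ge0$. Columns $2,\dots,p$ of $\bar Z$ are then orthogonal to $\mathbf 1$. So $\Pi$ is the projector onto these columns plus the projector onto $a\mathbf 1+v$, where $\|v\|\le K^{O(1)}$ and $v$ does not depend on $a$.

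Translate the centers to replace $a$ by $\min(a,K^C)$. For large $C$, this changes the first term by at most $\eta$ and leaves the second unchanged.

Next raise every nonzero singular value of $\bar Z$ to at least $K^{-C'}$. This preserves $\Pi$, and for large $C'$ it changes the second term by at most $\eta$. Both $\bar Z$ and the optimal $Z$ now have entries at most $K^{O(1)}$. A grid of $K^{O(1)}$ positions therefore contains a solution $z$ within $4\eta$ of the infimum.

**Building one surrogate.** Up to its weight, each of the two terms has the form $\|H[y]-A\|^2$, where $A$ is the target matrix and $H$ is a pair function of rank at most $p+2$. Let $A'$ be the best approximation to $A$ of rank at most $p+2$. Put $F=H-A'$ and $r=A-A'$. For every $y$,
$$
\|r\|\le\|H[y]-A\|,\qquad\|F[y]\|\le2\|H[y]-A\| .
$$
Apply Lemma 5.3 with $\delta=\varepsilon/10$ to both terms and add the results with their weights. This gives an $O(1/\varepsilon^2)$-term surrogate satisfying
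$$
\mathcal L_{\rm KME}\le M\le(1+\varepsilon)\mathcal L_{\rm KME}.
$$

**Searching.** Choose $\zeta=(\varepsilon/K)^{O(1)}$ so that equal signatures imply values of $M$ within $\eta$. Process the items one at a time, keeping one partial configuration for each signature. There are $(K/\varepsilon)^{O(1/\varepsilon^2)}$ signatures.

Some final configuration $y$ has the signature of $z$, and so
$$
\mathcal L_{\rm KME}(y)\le M(z)+\eta\le(1+\varepsilon)\mathcal L_{\rm KME}(z)+\eta .
$$
Return the best final configuration and rescale $\eta$. $\square$

## I. Proof of Theorem 5.9

Constants here may also depend on $\alpha$. Let the graph have $v$ vertices, none isolated. Since it is not bipartite, $u\ge1$.

**Construction.** Place vertex $a$ at $(a,a^2,a^3)\in\mathbb R^3\subseteq\mathbb R^{p-1}$, and draw the edges as segments. No four vertices are coplanar, so distinct edges meet only at common endpoints.

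Let $t=v^{-C_0}$. Divide each edge into an odd number of equal *links* with length in $[t,2t]$. Call their endpoints *sites*. The *owner* of a site is the nearer endpoint of its edge. Only the middle link of an edge joins sites with different owners.

The items have the following nominal positions.

- Each site $s$ has a *ground* item at $(s,0)$ and a *flag* item at $(s,t)$.
- Each of $0,e_1,\dots,e_{p-1}$ has a group of $v^{C_1}$ *anchors*. They are equally spaced on a segment through that point, of small constant length, in $\mathbb R^{p-1}\times\{0\}$.

Targets equal nominal distances, with one exception. Two flags with different owners, at sites $s$ and $s'$, have target $\sqrt{\|s-s'\|^2+4t^2}$.

**Upper bound.** Take an optimal bipartition, and move the flags owned by one side to height $-t$. Errors occur only between flags whose owners are different but on the same side. Such a pair costs at most $4t^4\|s-s'\|^{-2-\alpha}$.

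If the two sites lie on one edge, that edge is uncut. At most $l$ such pairs on it are $l$ links apart. Each uncut edge therefore costs
$$
O\Big(\sum_{l\ge1}l\,t^4(lt)^{-2-\alpha}\Big)=O(t^{2-\alpha}).
$$

Otherwise the sites lie on disjoint closed half-edges. The endpoints of these have half-integer coordinates at most $v^3$, so they are at least $v^{-O(1)}$ apart. There are $v^{O(1)}/t$ sites, so all such pairs together cost $v^{O(1)}t^2$. For large $C_0$ this is at most $t^{2-\alpha}$. Hence $\min S_\alpha=O(t^{2-\alpha}u)$, whatever the value of $C_1$.

**Lower bound.** Take an optimal embedding. All weights are at least $v^{-O(1)}$, so its total unweighted squared error is $v^{O(1)}$, independently of $C_1$.

Choose one anchor uniformly from each group. Consider the pairs joining a chosen anchor to another chosen anchor, a ground or a flag. Their expected total squared error is $v^{O(1)-C_1}$. For any fixed $C_2$, taking $C_1$ large thus gives a choice for which all these errors are at most $v^{-C_2}$.

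The nominal positions of the chosen anchors form a well-conditioned simplex. After an isometry, the anchors therefore lie in $\mathbb R^{p-1}\times\{0\}$, within $O(v^{-C_2})$ of those positions. Differences of squared distances to them determine the first $p-1$ coordinates of an item linearly. So these coordinates of every ground and flag are within $v^{O(1)-C_2}$ of its site. Choose $C_2$ to make this at most $ct$, for a small constant $c$.

Call a link *intact* if all four pairs of items joining its two sites have error at most $ct$. For each such pair, the squared height difference is then within $O(c)t^2$ of the value implied by its target. For small $c$, the absolute height differences are within $t/10$ of the following values:

- $0$ for the two grounds;
- $t$ for each flag–ground pair;
- $2t$ for the two flags on a middle link, and $0$ on any other link.

Give each site the sign of its flag's height minus its ground's height, breaking ties arbitrarily. At both ends of an intact link this difference has magnitude in $[0.8t,1.2t]$. The two differences are at least $1.8t$ apart on a middle link, and at most $0.2t$ apart otherwise. So an intact middle link reverses the sign, and every other intact link preserves it.

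Partition the vertices by sign. Any edge whose links are all intact is cut, so at least $u$ links are not intact. Each of these costs at least $c^2t^2(3t)^{-\alpha}$, and different links involve different pairs. Hence $\min S_\alpha=\Omega(t^{2-\alpha}u)$.

The number of items and the aspect ratio are polynomial in $v$. Since $u\ge1$, rounding the targets to a sufficiently fine inverse-polynomial precision preserves both bounds. $\square$

## J. Limitation

The results concern worst-case complexity, and the algorithms are not practical as stated. The exponent of $T$ grows with $p$. The time is quasi-polynomial in $1/\eta$, so Corollary 5.6 is quasi-polynomial in $N$ only for targets with polylogarithmically many bits. We do not obtain a polynomial-time scheme for stress, and Theorem 5.9 leaves the dimensions $p\le3$ open.
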